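# A Short Convergence Proof for the Two-Step Extragradient Method for Equilibrium Programming in a Real Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the convergence theorem of Pholasa et al. [Thai J. Math. 18 (2020) 1343–1358] for pseudomonotone equilibrium problems, in a corrected form. The theorem is false as printed, because its step-sizes can be summable. We keep its assumptions on the bifunction and state three conditions on which its published proof relies: step-sizes bounded away from zero, relaxation parameters bounded away from zero, and convex solvable subproblems. The last is automatic for a feasible starting point. We prove that the iterates then converge weakly to a solution, and that their projections onto the solution set converge strongly to it. Examples show that none of the three conditions can be deleted. For a feasible starting point, the second can be weakened to divergence of the sum of the relaxation parameters.

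**MSC:** 47J25; 65K15; 90C33

**Keywords:** equilibrium problem; pseudomonotone bifunction; extragradient method; weak convergence; variational inequality problems

## 1. Introduction

Throughout, $\mathbb E$ is a real Hilbert space, $C\subset\mathbb E$ is nonempty, closed and convex, and $f:\mathbb E\times\mathbb E\to\mathbb R$ vanishes on the diagonal of $C$. The *equilibrium problem* [1] asks for a point of
$$S=EP(f,C)=\{p\in C: f(p,w)\ge 0\ \ \forall w\in C\}.\tag{EP}$$
Variational inequalities, convex minimization problems and Nash games can be put in this form.

Korpelevich's extragradient method [2] was carried over to (EP) by Flåm and Antipin [3] and Tran et al. [4]. An adaptive version is due to Hieu et al. [5]. Pholasa et al. [6] studied the relaxed iteration
$$\begin{cases}
y_n=\arg\min\{\lambda_n f(x_n,y)+\frac12\|x_n-y\|^2:y\in C\},\\
z_n=\arg\min\{\lambda_n f(y_n,y)+\frac12\|x_n-y\|^2:y\in C\},\\
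x_{n+1}=(1-\beta_n)x_n+\beta_nz_n,
\end{cases}\tag{1.1}$$
with the step-size rule
$$\lambda_{n+1}=\min\{\sigma,q_n\},\qquad q_n=\frac{\mu f(y_n,z_n)}{f(x_n,z_n)-f(x_n,y_n)-c_1\|x_n-y_n\|^2-c_2\|z_n-y_n\|^2+1}.\tag{1.2}$$
Here $c_1,c_2$ are the Lipschitz-type constants of $f$, and $0<\mu<\sigma<\min\{1,\frac1{2c_1},\frac1{2c_2}\}$. Their main result [6, Theorem 3.3] asserts, under Assumption 1 below, that $x_n$ and $y_n$ converge weakly to $x^*\in S$ and that $P_S(x_n)\to x^*$. (Its "for each $x^*$" has to be read as "for some $x^*$".)

**This statement needs a correction.** The proof in [6] uses the bound $\varrho\mu<\lambda_n$, with $\varrho\in(0,1)$ fixed. Rule (1.2) does not provide that bound, and the iterates can converge to a point that is not a solution (Example 5.1). The proof also uses two unstated conditions. We collect all three in Assumption 2 and then prove every conclusion of the theorem. The step-sizes may be chosen in any way within the bounds claimed in [6].

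The shortest earlier route to these conclusions that we know has two parts.

- A one-step estimate with a free test point gives Fejér monotonicity and also shows that cluster points are solutions. Fan et al. [7, (3)–(17)], extending [5], do this for $\beta_n=1$. They derive the estimate from subdifferential optimality conditions.
- The theory of Fejér monotone sequences finishes the proof; see Bauschke et al. [8, Fact 2.1] and [9, Chapter 5]. It takes three arguments: Opial's [10] for weak convergence, a Cauchy argument for the projections, and an identification of the two limits. The proof in [6] ends in the same way.

We keep the free test point, and obtain the estimate by adding three inequalities. We then replace the three closing arguments by the single inequality (3.6). The proof needs no subdifferential calculus, normal cone, step-size lemma, Opial lemma, Cauchy argument or variational characterization of projections.

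The ingredients are known, and the simplification lies in how they are combined. Lemma 2.1 is the classical three-point inequality [11]. Adding two proximal inequalities is a familiar device [3, 12], and metric versions of the method are studied in [13]. Inequality (3.6) is a direct form of the asymptotic center argument, which goes back to Edelstein [14]; see [15, Fact 3.3].

Section 2 contains the assumptions on $f$ and two elementary lemmas. Section 3 proves the theorem, and Section 4 specializes it to variational inequalities. Section 5, which the proof does not use, examines the three conditions.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_D(x)$ for the point of a nonempty closed convex set $D$ nearest to $x$. We take only the following facts for granted.

- Bounded sequences in $\mathbb E$ have weakly convergent subsequences.
- Closed convex sets are weakly closed.
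- If $g:D\to\mathbb R$ is convex and lower semicontinuous, then $g+\|x-\cdot\|^2$ has exactly one minimizer on $D$.

The hypotheses on $f$ are those of [6].

**Assumption 1.** *The set $S$ is nonempty, and:*

$f_1$. *For $x,y\in C$, we have $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.*

$f_2$. *There are $c_1,c_2>0$ such that, for all $x,y,z\in\mathbb E$,*
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

$f_3$. *If $u_n,w\in C$ and $u_n\rightharpoonup u$, then $\limsup_n f(u_n,w)\le f(u,w)$.*

$f_4$. *For each $x\in C$, the function $f(x,\cdot)$ is convex and subdifferentiable on $C$.*

Subdifferentiability serves only to make $f(x,\cdot)$ lower semicontinuous on $C$, so that minimizers exist.

**Lemma 2.1.** *Let $g:C\to\mathbb R$ be convex, let $x\in\mathbb E$, and let $u$ minimize $\Phi=g+\|x-\cdot\|^2$ on $C$. Then*
$$\Phi(u)+\|u-w\|^2\le\Phi(w),\qquad\forall w\in C.$$

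*Proof.* The function $\Psi=\Phi-\|u-\cdot\|^2$ is $g$ plus an affine function, so it is convex. For $0<t<1$,
$$\Phi(u)\le\Phi\big(u+t(w-u)\big)\le(1-t)\Phi(u)+t\Psi(w)+t^2\|u-w\|^2.$$
Thus $\Phi(u)\le\Psi(w)+t\|u-w\|^2$. Let $t\downarrow0$. ∎

The next lemma, proved by Minty's standard argument, is needed only so that $P_S$ is defined.

**Lemma 2.2.** *Under Assumption 1, the set $S$ is closed and convex.*

*Proof.* It is closed by $f_3$. By $f_1$, it lies in the convex set $M=\{p\in C:f(u,p)\le0\ \forall u\in C\}$. Conversely, take $p\in M$, $w\in C$ and $u=p+t(w-p)$ with $0<t<1$. Convexity gives $0=f(u,u)\le tf(u,w)$. Letting $t\downarrow0$ in $f(u,w)\ge0$ gives $f(p,w)\ge0$ by $f_3$. Hence $S=M$. ∎

## 3. The Algorithm and Its Convergence Analysis

We state the method without fixing a step-size formula.

---

**Algorithm 1** (Relaxed two-step extragradient method)

**Initialization:** Take $x_0\in\mathbb E$.

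**Iterative steps:** For $n\ge0$, take $\lambda_n>0$ and $\beta_n\in(0,1]$, possibly depending on earlier iterates. Compute $y_n$, $z_n$ and $x_{n+1}$ from (1.1).

---

**Assumption 2.**

$p_1$. *There are constants $0<a\le\sigma<\min\{\frac1{2c_1},\frac1{2c_2}\}$ with $a\le\lambda_n\le\sigma$ for all $n\ge1$.*

$p_2$. *$\inf_n\beta_n>0$.*

$p_3$. *For every $n$, the function $f(x_n,\cdot)$ is convex on $C$ and the minimizer $y_n$ exists.*

**Remark 3.1.** Condition $p_1$, with $a=\varrho\mu$, is asserted just before [6, (3.15)]. Condition $p_2$ is used in [6, (3.17)], and $p_3$ in [6, (3.10)]. If $x_0\in C$, then all $x_n$ lie in $C$, and $p_3$ follows from $f_4$. One way to secure $p_1$ is to replace (1.2) by
$$\lambda_{n+1}=\max\{\varrho\mu,\min\{\sigma,q_n\}\},$$
with $q_n=\sigma$ when its denominator vanishes. We omit the stopping test $x_n=y_n$ of [6]. If that equality occurs, Lemma 2.1 gives $x_n\in S$.

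Put
$$\delta=1-2\sigma\max\{c_1,c_2\}>0,\qquad r_n=\big(\|x_n-y_n\|^2+\|y_n-z_n\|^2\big)^{1/2}.$$

**Lemma 3.2.** *Under Assumption 1, $p_1$ and $p_3$, for all $n\ge1$ and $w\in C$,*
$$\|z_n-w\|^2+\delta r_n^2\le\|x_n-w\|^2+2\lambda_nf(y_n,w).\tag{3.1}$$

*Proof.* Drop the index $n$. Lemma 2.1 for the two subproblems, and then $f_2$, give
$$2\lambda f(x,y)+r^2\le2\lambda f(x,z)+\|x-z\|^2,\tag{3.2}$$
$$2\lambda f(y,z)+\|x-z\|^2+\|z-w\|^2\le2\lambda f(y,w)+\|x-w\|^2,\tag{3.3}$$
$$2\lambda f(x,z)\le2\lambda f(x,y)+2\lambda f(y,z)+(1-\delta)r^2.\tag{3.4}$$
Their sum is (3.1). ∎

**Theorem 3.3.** *Under Assumptions 1 and 2, the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ of Algorithm 1 converge weakly to the same point $x^*\in S$, and $P_S(x_n)\to x^*$ strongly.*

*Proof.* For $w\in S$ we have $f(y_n,w)\le0$ by $f_1$. So (3.1) and the convexity of $\|\cdot\|^2$ give
$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-\delta\beta_nr_n^2,\qquad\forall w\in S,\ n\ge1.\tag{3.5}$$
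Hence $\{x_n\}$ is bounded and $\sum\beta_nr_n^2<\infty$. By $p_2$, $r_n\to0$.

Let $x^*$ be any weak cluster point of $\{x_n\}$, say $x_{m_k}\rightharpoonup x^*$. Then $y_{m_k}\rightharpoonup x^*$, so $x^*\in C$. For every $w\in C$, (3.1) gives
$$2\lambda_nf(y_n,w)\ge\|z_n-w\|^2-\|x_n-w\|^2\longrightarrow0.$$
Since $\lambda_n\ge a$, condition $f_3$ yields $f(x^*,w)\ge0$. Thus $x^*\in S$, and $\ell=\lim_n\|x_n-x^*\|^2$ exists by (3.5).

Put $t_n=P_S(x_n)$. For $m\ge n\ge1$, (3.5) and the definition of $t_n$ give
$$\|x_m-x^*\|^2+2\langle x_m-x^*,x^*-t_n\rangle+\|x^*-t_n\|^2=\|x_m-t_n\|^2\le\|x_n-t_n\|^2\le\|x_n-x^*\|^2.$$
Letting $m=m_k\to\infty$ with $n$ fixed, we obtain
$$\|x^*-t_n\|^2\le\|x_n-x^*\|^2-\ell.\tag{3.6}$$
The right side tends to zero, so $t_n\to x^*$. Since $\{t_n\}$ does not depend on the choice of $x^*$, the bounded sequence $\{x_n\}$ has only one weak cluster point. Therefore $x_n\rightharpoonup x^*$, and $r_n\to0$ gives the same for $y_n$ and $z_n$. ∎

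## 4. Application to Variational Inequality Problems

For $G:\mathbb E\to\mathbb E$ and $f(x,y)=\langle G(x),y-x\rangle$, the set $S$ is the solution set $VI(G,C)$ of the variational inequality.

**Corollary 4.1.** *Let $G$ be $L$-Lipschitz on $\mathbb E$ with $VI(G,C)\ne\emptyset$, and suppose that this $f$ satisfies $f_1$ and $f_3$. Take $x_0\in\mathbb E$, $\lambda_0>0$, $0<a\le\lambda_n\le\sigma<1/L$ for $n\ge1$, and $0<b\le\beta_n\le1$. Then the sequences*
$$y_n=P_C(x_n-\lambda_nG(x_n)),\quad z_n=P_C(x_n-\lambda_nG(y_n)),\quad x_{n+1}=(1-\beta_n)x_n+\beta_nz_n$$
*converge weakly to the strong limit of $P_{VI(G,C)}(x_n)$.*

*Proof.* Completing the square turns (1.1) into these formulas. Each $f(x,\cdot)$ is continuous and affine, which gives $f_4$ and $p_3$. Also
$$f(x,z)-f(x,y)-f(y,z)=\langle G(x)-G(y),z-y\rangle,$$
so $f_2$ holds with $c_1=c_2=L/2$. Apply Theorem 3.3. ∎

If $G$ is given and Lipschitz only on $C$, take $x_0\in C$ and apply the corollary to $G\circ P_C$.

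## 5. Examples and the Role of the Assumptions

Each of the three examples satisfies Assumption 1 and violates just one condition of Assumption 2.

**Example 5.1** (The printed rule; $p_1$ fails). Let $C=\mathbb E=\mathbb R$ and $f(x,y)=x(y-x)$. Then $c_1=c_2=\frac12$ and $S=\{0\}$. Take $x_0=1$, $\lambda_0=\frac14$, $\beta_n=1$ and any $0<\mu<\sigma<1$, and use (1.2). We find
$$y_n=(1-\lambda_n)x_n,\qquad x_{n+1}=(1-\lambda_n+\lambda_n^2)x_n,\qquad q_n=\frac{\mu(1-\lambda_n)\lambda_n^2x_n^2}{1+\frac12\lambda_n^2(1-\lambda_n^2)x_n^2}.$$
By induction, $0<x_n\le1$ and $0<\lambda_{n+1}\le\lambda_n^2\le\lambda_n/4$. Hence $x_n\ne y_n$ for all $n$, and $\sum\lambda_n\le\frac13$. Since $0\le x_n-x_{n+1}\le\lambda_n$, the limit of $x_n$ is at least $\frac23$. So [6, Theorem 3.3] is false as printed.

**Example 5.2** ($p_2$ fails). In the same problem, take $x_0=1$, $\lambda_n=\frac12$ and any summable sequence $\beta_n\in(0,1]$. Then $x_n=\prod_{j<n}(1-\beta_j/4)$ has a positive limit, which is not a solution.

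**Example 5.3** ($p_3$ fails). Let $\mathbb E=\mathbb R$ and $C=[0,1]$. Let $\chi$ equal $1$ on $(-\infty,0)$ and $0$ elsewhere, and put
$$f(x,y)=3\chi(y)-3\chi(x)P_C(y)^2.$$
Since $f=0$ on $C\times C$, conditions $f_1$, $f_3$ and $f_4$ hold, and $S=C$. With $s=P_C(y)$ and $t=P_C(z)$,
$$f(x,z)-f(x,y)-f(y,z)=3\chi(x)(s^2-t^2)-3\chi(y)(1-t^2).$$
We have $3(s^2-t^2)\le2s^2+2(s-t)^2$, the difference being $(s-2t)^2+t^2$. Also $|s-t|\le|y-z|$, and $s\le|x-y|$ when $x<0$. So $f_2$ holds with $c_1=c_2=2$.

Take $\lambda_n=\frac15$, $\beta_n=\frac12$ and $x_0=-\frac1{20}$. For $-\frac1{10}<x_n<0$, the first objective in (1.1) is the concave function $\frac12x_n^2-x_ny-\frac1{10}y^2$. Its only minimizer on $C$ is $y_n=1$. Then $z_n=0$ and $x_{n+1}=x_n/2$. Thus $x_n\to0$ while $y_n\to1$.

**Remark 5.4.** The failure of (1.2) is not peculiar to Example 5.1. Suppose that Assumptions 1 and 2 hold, and write the denominator of $q_n$ as $1+A_n$. From (3.2), $f_2$, and (3.3) with $w=y_n$,
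$$-2r_n^2\le2\lambda_nA_n\le2\lambda_nf(y_n,z_n)\le r_n^2.$$
Hence $q_n\to0$. So no infinite run of the unmodified rule (1.2) satisfies Assumption 2, and the safeguard in Remark 3.1 is eventually active.

The only restriction on $\beta_n$ written in [6] is $0<\beta_n\le1$, and Example 5.2 rules out every summable sequence. For a feasible starting point, all other sequences are admissible.

**Proposition 5.5.** *Suppose that Assumption 1 and $p_1$ hold, that $x_0\in C$, and that $\sum\beta_n=\infty$. Then all conclusions of Theorem 3.3 hold.*

*Proof.* Condition $p_2$ was used only to obtain $r_n\to0$, so it suffices to prove this. All iterates lie in $C$. By (3.1) and (3.5), $\{x_n\}$ and $\{z_n\}$ are bounded and $\sum\beta_nr_n^2<\infty$.

Put $d_n=-f(x_n,z_n)-c_2\|x_n-z_n\|^2$. Add three inequalities: Lemma 2.1 for $y_n$ at a point $w\in C$, (3.3) at the point $y_n$, and (3.4). Since $2\lambda_nc_2\le1$, we get
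$$\delta r_n^2\le2\lambda_n\big(d_n+f(x_n,w)\big)+2\langle x_n-y_n,x_n-w\rangle.$$
Use this with $w=x_n$, and again at index $k$ with $w=z_n$. With $K=\sup_{k,n}\|x_k-z_n\|/a$, it gives
$$0\le\delta r_n^2\le2\sigma d_n,\qquad -f(x_k,z_n)\le d_k+Kr_k\qquad(k,n\ge1).\tag{5.1}$$

Fix $1\le k<n$ and put $g=f(x_k,\cdot)$. By $f_2$ and by convexity,
$$d_j\le g(x_j)-g(z_j)+c_1\|x_k-x_j\|^2,\qquad\beta_j\big(g(x_j)-g(z_j)\big)\le g(x_j)-g(x_{j+1}).$$
Sum the first inequality with weights $\beta_j$ for $k\le j<n$ and weight $1$ for $j=n$. Telescoping, $g(x_k)=0$ and (5.1) give
$$\sum_{j=k}^{n-1}\beta_jd_j+d_n\le d_k+Kr_k+c_1\Big(1+\sum_{j=k}^{n-1}\beta_j\Big)\max_{k\le j\le n}\|x_k-x_j\|^2.\tag{5.2}$$

Split the positive integers into consecutive finite blocks $I_i$ with $2\le\sum_{j\in I_i}\beta_j\le3$. Put
$$D_i=\sum_{j\in I_i}\beta_jd_j,\qquad\varepsilon_i=\Big(\sum_{j\in I_i\cup I_{i+1}}\beta_jr_j^2\Big)^{1/2}\longrightarrow0.$$
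Since $\|x_{j+1}-x_j\|\le\sqrt2\,\beta_jr_j$, the Cauchy–Schwarz inequality gives $\|x_k-x_j\|^2\le12\varepsilon_i^2$ for $k,j\in I_i\cup I_{i+1}$. Fix $n\in I_{i+1}$ and average (5.2) over $k\in I_i$, with weights proportional to $\beta_k$. As every $d_j\ge0$,
$$\sum_{j\in I_{i+1},\,j<n}\beta_jd_j+d_n\le\tfrac12D_i+K\varepsilon_i+84c_1\varepsilon_i^2.$$
Taking $n=\max I_{i+1}$ shows that $D_{i+1}\le\frac12D_i+o(1)$, so $D_i\to0$. The same inequality now gives $d_n\to0$, and (5.1) gives $r_n\to0$. ∎

## 6. Conclusion

The convergence theorem of [6] fails with its printed step-size formula. It holds in full under the three conditions that its proof uses, and none of them can be deleted. Under these conditions two inequalities carry the argument. Inequality (3.1) places every weak cluster point in the solution set, and (3.6) identifies it as the strong limit of the projections.
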